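\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}

\begin{document}
\title{Locally Robust Policy Learning at the Efficient Variance: Sharp Regret Bounds for U-statistic Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who cares about inequality, inequality of opportunity or mobility evaluates a treatment rule by comparing pairs of individuals. For such Social Welfare Functions (SWFs), Terschuur (2025) bounds the regret of a locally robust rule by the order $\sqrt{Sd/n}$, where $d$ is the VC dimension of the policy class and $S$ is the second moment of the pairwise scores. I show that, for the same rule, the product $Sd$ can be replaced by the sum $Vd+S$. Here $V$ is the second moment of the efficient score for treating one individual, and it can be arbitrarily smaller than $S$. The bound holds in finite samples, needs only two moments, and extends to every $d\le n$ with a second-order term. I also determine the minimax regret, up to universal constants, when individual and pairwise scores have second moments at most $v$ and $s\ge v$. It is $\sqrt{vd\log(2+s/(dv))/n}$ whenever $n\ge 2ds/v$.

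\medskip\noindent\textbf{JEL Classification:} C14; C21; C44; D63
\end{abstract}

\section{Introduction}

A treatment rule chosen from a sample loses some welfare relative to the best rule available. The loss grows with the complexity of the rules considered and with the noise in the data. A planner who has to decide how finely to target needs to know which noise matters.

For average outcomes this is well understood. Athey and Wager (2021) obtain regret of order $\sqrt{Vd/n}$, where $n$ is the sample size, $d$ is the VC dimension of the policy class and $V$ is the second moment of the doubly robust score. They also give a lower bound of that order.

Terschuur (2025) extends the approach to semiparametric SWFs estimated by U-statistics. These include SWFs aware of inequality, Inequality of Opportunity (IOp) and Intergenerational Mobility (IGM). His Theorem 1 gives regret $O(\sqrt{Sd/n})$, with $S$ the second moment of the pairwise scores. It uses bounded scores, nuisance errors $o(n^{-\lambda})$ with $\lambda>1/4$, and $d<n^\beta$ with $\beta<\min(\lambda,1/2)$. However, $S$ is not the efficient variance. For instance, if a fraction $\kappa$ of the sample is treated, $S$ is of order $\kappa^{-2}$ and the efficient variance is of order $\kappa^{-1}$.

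I prove that the regret of the same rule is at most a constant times
\begin{equation}\label{eq:intro}
\sqrt{\frac{Vd+S}{n}}+\frac{\sqrt S\,d}{n},
\end{equation}
plus explicit nuisance terms (Theorem \ref{thm:upper}). Here $V$ is the counterpart of the constant of Athey and Wager, and it equals that constant for additive welfare. The first term dominates when $d\le\sqrt n$, which contains the range of the earlier theorem. Thus complexity is paid for at the efficient variance, and the pairwise variance is paid only once. The scores need not be bounded and $d$ can be as large as $n$. The nuisance terms are negligible if the estimated scores are consistent and have bias $o(\sqrt{d/n})$. The result extends to U-statistics of any order.

Two lower bounds show that the dependence on the variances is sharp. The term $\sqrt{Vd/n}$ is needed for every bounded nondegenerate kernel and every policy class (Theorem \ref{thm:every}). Also, $S$ cannot be removed from \eqref{eq:intro} altogether: the bound of Athey and Wager fails for pairwise welfare, even for threshold rules and bounded influence functions. Theorem \ref{thm:minimax} gives the exact order of the price. It is a logarithm, and it disappears once $d$ exceeds the ratio of the two variances.

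The difficulty is that the gain from treating one person depends on how everybody else is treated. Each rule therefore has its own influence function. The key observation is that these functions are the image of the policy class under a Hilbert--Schmidt operator. The bound this gives on their entropy involves $S/d$ where the usual VC bound involves $S$.

The regret criterion follows Manski (2004) and Kitagawa and Tetenov (2018). Nonlinear criteria are studied by Kitagawa and Tetenov (2021) for rank-dependent welfare and by Fan, Qi and Xu (2025) for the welfare of the worst off. Ai, Wu and Zhang (2026) give oracle inequalities for criteria with finitely many intermediate parameters, with estimation error an unspecified multiple of $\sqrt{d/n}$. Wan, Li and Wu (2026) obtain the order $\sqrt{d\log n/n}$ for Lipschitz risk functionals with a known propensity score. I know of no earlier bound of the form \eqref{eq:intro} and of no earlier minimax rate in terms of the two variances.

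The scores and the estimator below are those of Terschuur (2025), who builds on Escanciano and Terschuur (2023). Cl\'emen\c con, Lugosi and Vayatis (2008) showed the value of the projection variance in empirical minimization of U-statistics, and the treatment of the degenerate term goes back to Nolan and Pollard (1987). Van der Vaart and Wellner (2011) and Chen and Kato (2020) give general local maximal inequalities. With the usual VC entropy, these leave a logarithm that does not fade as $d$ grows and a remainder that depends on the tails of the envelope. I borrow the concavity argument of the former paper. Separating the leading singular values from the rest is familiar from kernel methods (Mendelson, 2002).

Section \ref{sec:welfare} presents the SWFs and Section \ref{sec:scores} the scores and the estimator. Section \ref{sec:guarantees} contains the upper and lower bounds. Proofs are collected in the Appendix.

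\section{Welfare based on pairwise comparisons}\label{sec:welfare}

We observe i.i.d.\ $Z_i=(Y_i,D_i,X_i)\sim P$, $i=1,\dots,n$, with a binary treatment $D_i$, covariates $X_i$ and outcome $Y_i=Y_i(D_i)$. Let $e_a(x)=\mathbb P(D_i=a\mid X_i=x)$ and $\gamma_a(x)=\Ex[Y_i(a)\mid X_i=x]$.

\begin{assumption}\label{ass:id}
$(Y_i(0),Y_i(1))\perp D_i\mid X_i$, and $e_0,e_1\ge\kappa>0$.
\end{assumption}

A rule $\pi$ maps covariates to $\{0,1\}$ and has welfare $W(\pi)$. Write $Y_i^\pi=Y_i(\pi(X_i))$ and let $i\ne j$.

\begin{example}[Inequality and IGM]\label{eg:kernel}
For a kernel $g$ that is symmetric in the two individuals, let
\[
W(\pi)=\Ex\, g(Y_i^\pi,X_i,Y_j^\pi,X_j).
\]
The Gini SWF has $g=\min(y,y')$. Kendall's correlation with parental income $x_1$ has $g=\sgn(y-y')\sgn(x_1-x_1')$, and the IGM SWF is minus its distance from a target. $\blacksquare$
\end{example}

\begin{example}[IOp]\label{eg:iop}
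The Gini SWF of the outcomes predicted from circumstances is $W(\pi)=\Ex\min\{\gamma_{\pi(X_i)}(X_i),\gamma_{\pi(X_j)}(X_j)\}$. $\blacksquare$
\end{example}

\section{Policy learning with pairwise and individual scores}\label{sec:scores}

The general theory uses the SWF only through its scores $\Gamma^{ab}(z,z')$, $a,b\in\{0,1\}$. For any such family of four functions, write $\Gamma^{ab}_{ij}=\Gamma^{ab}(Z_i,Z_j)$ and $\Gamma_\pi(z,z')=\Gamma^{\pi(x)\pi(x')}(z,z')$. Call the family symmetric if $\Gamma^{ab}(z,z')=\Gamma^{ba}(z',z)$. I write $Qf=\int f\,dQ$ and $P^2=P\otimes P$.

\begin{assumption}\label{ass:scores}
The scores are symmetric and square integrable, and $W(\pi)=P^2\Gamma_\pi$.
\end{assumption}

Define the \emph{individual scores}
\[
h^a_\pi(z)=2\,\Ex\,\Gamma^{a\,\pi(X_j)}(z,Z_j),\qquad \Delta_\pi=h^1_\pi-h^0_\pi .
\]
The U-statistic with kernel $\Gamma_\pi$ has influence function $h_\pi^0+\pi\Delta_\pi-2W(\pi)$. So $\Delta_\pi$ is the score for treating one person while the others follow $\pi$. For a policy class $\Pi$, let
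\[
V=\sup_{\pi\in\Pi}P\Delta_\pi^2,\qquad
S_1=\sum_{a,b}\Ex\bigl[\Ex(\Gamma_{ij}^{ab}\mid Z_i,X_j)^2\bigr],\qquad
S=\sum_{a,b}\Ex\bigl[(\Gamma^{ab}_{ij})^2\bigr].
\]
Jensen's inequality gives $V\le 8S_1\le 8S$. Put $w_i^a=\ind(D_i=a)/e_a(X_i)$.

\medskip\noindent\textbf{Example 1 (cont.).}
Let $\varphi^{ab}_{ij}=\Ex[g(Y_i(a),X_i,Y_j(b),X_j)\mid X_i,X_j]$. The orthogonal score is
\begin{equation}\label{eq:dr}
\Gamma^{ab}_{ij}=\varphi^{ab}_{ij}+w_i^aw_j^b\{g(Y_i,X_i,Y_j,X_j)-\varphi^{ab}_{ij}\}.
\end{equation}
Let $g_\pi(y,x)=2\Ex\, g(y,x,Y_j^\pi,X_j)$ and $\mu_\pi^a(x)=\Ex[g_\pi(Y_i(a),x)\mid X_i=x]$. Integrating out $Z_j$ gives
\begin{equation}\label{eq:aipw}
h_\pi^a(Z_i)=\mu_\pi^a(X_i)+w_i^a\{g_\pi(Y_i,X_i)-\mu_\pi^a(X_i)\}.
\end{equation}
Hence $\Delta_\pi$ is the efficient doubly robust score for the average effect on the outcome $g_\pi$. Let $G^2=\sum_{a,b}\Ex\,g(Y_i(a),X_i,Y_j(b),X_j)^2$. Conditioning on the covariates, each weight contributes a factor of at most $1/\kappa$ to a second moment, so
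\begin{equation}\label{eq:G}
S_1\le G^2/\kappa,\qquad S\le G^2/\kappa^2 .
\end{equation}
The Inverse Propensity Weighting (IPW) score replaces $\varphi$ and $\mu$ by zero in \eqref{eq:dr} and \eqref{eq:aipw}. It also satisfies \eqref{eq:G}. $\blacksquare$

\medskip\noindent\textbf{Example 2 (cont.).}
Let $\psi_i^a=\gamma_a(X_i)+w_i^a\{Y_i-\gamma_a(X_i)\}$ and $\delta_{ij}^{ab}=\sgn(\gamma_a(X_i)-\gamma_b(X_j))$. The orthogonal score is
$\Gamma_{ij}^{ab}=\frac12(1-\delta^{ab}_{ij})\psi_i^a+\frac12(1+\delta^{ab}_{ij})\psi_j^b$. $\blacksquare$

\medskip
Split the sample into $J\ge3$ folds whose sizes differ by at most one, where $n\ge2J$. Group the pairs $i<j$ into blocks $I_l$ according to the one or two folds that they come from. Let $\hat\Gamma_l$ be symmetric estimated scores computed from the other folds. The estimated welfare and rule are
\[
\hat W_n(\pi)=\binom n2^{-1}\sum_l\sum_{(i,j)\in I_l}\hat\Gamma_{l,\pi}(Z_i,Z_j),\qquad
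\hat\pi\in\arg\max_{\pi\in\Pi}\hat W_n(\pi).
\]
An approximate maximizer only adds its tolerance to the regret. Let $\widetilde W_n$ be the same average with the true scores, $U_l$ the average over $I_l$, and $W^*=\sup_{\pi\in\Pi}W(\pi)$.

\section{Statistical guarantees}\label{sec:guarantees}

Below, $c$ and $C$ are positive constants that depend at most on $J$, unless stated otherwise.

\subsection{Conditions on the nuisance estimators}

Take any decomposition $\hat\Gamma_l^{ab}-\Gamma^{ab}=R_l^{ab}+\xi_l^{ab}$ into symmetric families determined by the training folds. The choice $\xi_l=0$ is allowed. The first steps enter only through
\[
\rho_n^2=\max_l\sum_{a,b}\Ex\,P^2\bigl[(R_l^{ab})^2\bigr],\qquad
b_n=\max_l\Ex\Bigl[\sup_{\pi\in\Pi}|P^2R_{l,\pi}|+\sum_{a,b}P^2|\xi_l^{ab}|\Bigr].
\]
They are asymptotically negligible if
\begin{equation}\label{eq:nuis}
\rho_n\to0\quad\text{and}\quad b_n=o\bigl(\sqrt{d/n}\bigr).
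\end{equation}
For comparison, let $R_l$ collect the six first-order terms and $\xi_l$ the three interaction terms in the proof of Lemma 3 of Terschuur (2025). His Assumptions 4--6, read as they are used in that proof, give the stronger rates $\rho_n=o(n^{-1/4})$ and $b_n=o(n^{-1/2})$.

Condition \eqref{eq:nuis} can be checked from primitives. Let $r_e$, $r_\varphi$ and $r_\gamma$ be the root mean squared $L_2$ errors of the nuisance estimators, maximized over blocks and treatments.

\begin{proposition}\label{prop:nuis}
Fix $P$ satisfying Assumption \ref{ass:id}. Use plug-in scores with $\hat e_a\in[\kappa,1-\kappa]$, and suppose that the errors tend to zero.
\begin{enumerate}
\item[(i)] In Example \ref{eg:kernel}, if $G<\infty$, then $\rho_n\to0$ and $b_n=O(r_er_\varphi)$.
\item[(ii)] In Example \ref{eg:iop}, let $\Ex Y_i(a)^2<\infty$ and $\mathbb P(|\gamma_a(X_i)-t|\le u)\le C_0u^\alpha$ for some $\alpha\in(0,1]$ and all $a$, $t$ and $u\ge0$. Then $\rho_n\to0$ and $b_n=O(r_er_\gamma+r_\gamma^{1+\alpha})$.
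\end{enumerate}
\end{proposition}

The condition in (ii) is a noise condition of the kind used in ranking by Cl\'emen\c con et al.\ (2008).

\subsection{Conditions on the policy class}

\begin{assumption}\label{ass:vc}
$\Pi$ is countable and has VC dimension at most $d$, where $1\le d\le n$.
\end{assumption}

Countability only avoids questions of measurability. The class may change with $n$. Assumptions \ref{ass:scores} and \ref{ass:vc} are maintained in the next subsection.

\subsection{Upper bounds}

The starting point is
\begin{equation}\label{eq:basic}
W^*-W(\hat\pi)\le2\sup_\pi|\widetilde W_n(\pi)-W(\pi)|+2\sup_\pi|\hat W_n(\pi)-\widetilde W_n(\pi)|.
\end{equation}
To study the first term, identify $\pi$ with the unit vector $\iota_\pi=(1-\pi,\pi)$ of the Hilbert space $\mathbb H=L_2(P_X)\times L_2(P_X)$. Let $K^a(z)\in\mathbb H$ have components $2\Ex[\Gamma^{ab}(z,Z_j)\mid X_j=\cdot\,]$, $b=0,1$. Then $h_\pi^a(z)=\langle K^a(z),\iota_\pi\rangle$. Each of the families $u_\pi=h_\pi^0$ and $u_\pi=\Delta_\pi$ therefore has the form
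\begin{equation}\label{eq:rep}
u_\pi(z)=\langle K(z),\iota_\pi\rangle,\qquad P\|K\|^2\le8S_1 .
\end{equation}
Let $\mathcal N$ denote covering numbers with centers in the class. The factor $d$ in the denominator of the next bound drives the results.

\begin{lemma}\label{lem:entropy}
For every finitely supported probability $Q$ and every $\epsilon>0$,
\[
\log\mathcal N\bigl(\epsilon,\{u_\pi:\pi\in\Pi\},L_2(Q)\bigr)\le Cd\log\Bigl(2+\frac{Q\|K\|^2}{d\epsilon^2}\Bigr).
\]
\end{lemma}

For numbers $v>0$ and $s\ge S_1$, define
\begin{equation}\label{eq:tau}
\Lambda=\log\Bigl(2+\frac{s}{dv}\Bigr),\qquad \tau=\sqrt{\frac{vn}{d\Lambda}},\qquad\text{so that}\quad \frac v\tau=\sqrt{\frac{vd\Lambda}{n}}.
\end{equation}
A bar denotes clipping to $[-\tau,\tau]$. Let $H=\sup_\pi\max(|h_\pi^0|,|\Delta_\pi|)$, which is square integrable by \eqref{eq:rep}.

\begin{lemma}\label{lem:linear}
Let $u_\pi$ be either family in \eqref{eq:rep} and let $v\ge\sup_\pi Pu_\pi^2$. Let $P_N$ be the empirical measure of $N\ge n/(6J)$ observations. With suprema over $\pi\in\Pi$ and $\pi'\in\Pi\cup\{1\}$,
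\begin{enumerate}
\item[(i)] $\Ex\sup P_N\bar u_\pi^2\le Cv$ and $\Ex\sup|P_N(\pi'\bar u_\pi)-P(\pi'u_\pi)|\le Cv/\tau$;
\item[(ii)] $\Ex\sup P_N|u_\pi-\bar u_\pi|\le\min\bigl\{P(H-\tau)_+,\ v/\tau+C\sqrt{S_1/n}\bigr\}$.
\end{enumerate}
\end{lemma}

Now take any $v>0$ with
\begin{equation}\label{eq:v}
\sup_{\pi\in\Pi}\max\{P\Delta_\pi^2,\,P(h_\pi^0)^2\}\le v,
\end{equation}
and set
\[
B_n=\min\biggl\{\sqrt{\frac{Vd+S_1}{n}},\ \sqrt{\frac{vd\Lambda}{n}}+P(H-\tau)_+\biggr\}.
\]

\begin{lemma}\label{lem:block}
For every block, $\Ex\sup_\pi|U_l\Gamma_\pi-P^2\Gamma_\pi|\le C(B_n+\sqrt S\,d/n)$.
\end{lemma}

\begin{lemma}[Coupling]\label{lem:coupling}
$\Ex\sup_\pi|\hat W_n(\pi)-\widetilde W_n(\pi)|\le C\rho_n\sqrt{d/n}+b_n$.
\end{lemma}

These two lemmas give the main result.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:scores} and \ref{ass:vc},
\[
\Ex[W^*-W(\hat\pi)]\le C\biggl(\sqrt{\frac{Vd+S_1}{n}}+\frac{\sqrt S\,d}{n}+\rho_n\sqrt{\frac dn}+b_n\biggr).
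\]
For any $v$ satisfying \eqref{eq:v} and any $s\ge S_1$, the first term can be replaced by $\sqrt{vd\Lambda/n}+P(H-\tau)_+$. The same bounds hold for the SWF $-|W(\pi)-t|$ and the maximizer of $-|\hat W_n(\pi)-t|$.
\end{theorem}

The first two terms sum to at most $4\sqrt{Sd/n}$, so Theorem \ref{thm:upper} contains Theorem 1 of Terschuur (2025). If $P$ and the scores are fixed, $d\to\infty$, $d/n\to0$ and \eqref{eq:nuis} holds, it gives
\[
\Ex[W^*-W(\hat\pi)]\le\bigl(C\sqrt V+o(1)\bigr)\sqrt{d/n},
\]
in which $S$ no longer appears. For a fixed class it gives $(C+o(1))\sqrt{vd\Lambda/n}$ under \eqref{eq:nuis}, because $\tau P(H-\tau)_+\le P[H^2\ind(H>\tau)]\to0$.

Subtracting $\Gamma^{00}$ from all true and estimated scores changes neither $\hat\pi$ nor $W^*-W(\hat\pi)$, so the variances can be computed after doing so. For additive welfare, $\Gamma^{ab}_{ij}=(\psi^a_i+\psi^b_j)/2$, this makes $S\le 3V/2$ and recovers the order in Athey and Wager (2021).

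The argument also covers comparisons of $m$ individuals, such as the extended Gini SWF $\Ex\min(Y_1^\pi,\dots,Y_m^\pi)$. Take symmetric scores $\Gamma^{a_1\dots a_m}$ and put
\[
h_\pi^a(z)=m\,\Ex\,\Gamma^{a\,\pi(X_2)\dots\pi(X_m)}(z,Z_2,\dots,Z_m).
\]
Sum over $\{0,1\}^m$ in all definitions, and condition on $(Z_1,X_2,\dots,X_m)$ in $S_1$. Use $J>m$ folds with $n\ge mJ$, and evaluate each $m$-tuple with estimates computed outside its folds.

\begin{corollary}\label{cor:order}
Theorem \ref{thm:upper} holds for every order $m\ge2$, with $C$ depending only on $J$ and $m$.
\end{corollary}

\subsection{Lower bounds}

To isolate the role of the variances, suppose that the scores are known, as IPW scores are in an experiment. A \emph{$(d,v,s)$-problem} consists of an SWF, a class satisfying Assumption \ref{ass:vc}, known scores and a family of distributions. Under each of these distributions, Assumption \ref{ass:scores}, condition \eqref{eq:v} and $S\le s$ must hold. Let
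\[
\mathcal M_n(d,v,s)=\sup_{(d,v,s)\text{-problems}}\ \inf_{\check\pi}\ \sup_P\ \Ex_P[W^*-W(\check\pi)].
\]
The infimum is over all possibly randomized estimators with values in $\Pi$.

\begin{theorem}\label{thm:minimax}
There are universal constants $c,C>0$ such that, for all $d\ge1$, $s\ge v>0$ and $n\ge2ds/v$,
\[
c\sqrt{\frac{vd}{n}\log\Bigl(2+\frac s{dv}\Bigr)}\le\mathcal M_n(d,v,s)\le C\sqrt{\frac{vd}{n}\log\Bigl(2+\frac s{dv}\Bigr)}.
\]
The lower bound holds in an instance of Example \ref{eg:kernel} with $e_1=1/2$, for rules that set one threshold in each of $d$ groups. In that instance, both the IPW scores and the orthogonal scores satisfy $S\le s$ and $H\le\sqrt v$.
\end{theorem}

Letting $s/(dv)\to\infty$ shows that no bound $C\sqrt{vd/n}$ holds for all pairwise SWFs. By Theorem \ref{thm:upper}, the rule $\hat\pi$ with known scores attains the minimax order whenever $H\le\tau$ or $d\ge s/v$. In general it is attained by a clipped version of the rule, given in \eqref{eq:clipped}.

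Theorem \ref{thm:minimax} uses a least favorable kernel. The efficient variance term is needed for all kernels, including the Gini kernel.

\begin{theorem}\label{thm:every}
Let $g(y,y')$ be symmetric, with $|g|\le g_0$ on the support of a distribution $F$. Suppose that $v_g=\operatorname{Var}_F\bigl(\int g(Y,y')\,dF(y')\bigr)>0$. Let $\Pi$ have VC dimension $d$, and let $\kappa\le1/2$ and $\kappa n\ge dg_0^2/v_g$. There is a family of experiments with $e_1=\kappa$ on which the scores \eqref{eq:dr} have $V\le54v_g/\kappa$ and $S\ge cv_g/\kappa^2$, and
\[
\inf_{\check\pi}\sup_P\Ex_P[W^*-W(\check\pi)]\ge\frac1{25}\sqrt{\frac{v_gd}{\kappa n}} .
\]
\end{theorem}

By \eqref{eq:G}, the first two terms of Theorem \ref{thm:upper} match this bound up to a constant once $d\ge g_0^2/v_g$. On the same family, $\sqrt{Sd/n}$ is too large by a factor of order at least $\kappa^{-1/2}$. I make no optimality claim for the nuisance terms, or for the term $\sqrt S\,d/n$ when $n<2ds/v$.

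\appendix
\section{Appendix}

\subsection{Auxiliary results}

Let $\sigma_i$ be independent Rademacher signs and write $P_N\sigma f=N^{-1}\sum_i\sigma_if(Z_i)$. I use the following published results. VW stands for van der Vaart and Wellner (1996).

\begin{enumerate}
\item[(F1)] Symmetrization (VW, Lemma 2.3.1): $\Ex\sup_f|(P_N-P)f|\le2\Ex\sup_f|P_N\sigma f|$.

\item[(F2)] Contraction (Ledoux and Talagrand, 1991, Theorem 4.12): if $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then $\Ex\sup_f|P_N\sigma\phi(f)|\le2L\,\Ex\sup_f|P_N\sigma f|$.

\item[(F3)] Haussler (1995): $\log\mathcal N(\epsilon,\Pi,L_1(\nu))\le Cd\log(2+1/\epsilon)$ for every probability $\nu$ and every $\epsilon>0$.

\item[(F4)] Chaining (VW, Corollaries 2.2.8 and 2.2.5): if $\sup_{f\in\mathcal F}P_Nf^2\le w$, then
\[
\Ex_\sigma\sup_{f\in\mathcal F}|P_N\sigma f|\le \frac C{\sqrt N}\int_0^{\sqrt w}\sqrt{\log 2\mathcal N(\epsilon,\mathcal F,L_2(P_N))}\,d\epsilon .
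\]
If a process on a finite semimetric space $(\mathcal T,\rho)$ satisfies $\|\mathbb X_t-\mathbb X_{t'}\|_p\le p\,\rho(t,t')$ for all $p\ge2$, then $\Ex\sup_{t,t'}|\mathbb X_t-\mathbb X_{t'}|\le C\int_0^{\operatorname{diam}\mathcal T}\log2\mathcal N(\epsilon,\mathcal T,\rho)\,d\epsilon$.

\item[(F5)] VW, Theorem 2.14.1, with (F3): $\Ex\sup_\pi|(P_N-P)(f\pi)|^2\le Cd\,Pf^2/N$. The same holds with $1-\pi$ in place of $\pi$.
\end{enumerate}

The lower bounds use a coordinatewise form of Fano's inequality. Write $[M]=\{1,\dots,M\}$.

\begin{lemma}\label{lem:fano}
Let $P_\theta$, $\theta\in[M]^d$, be distributions, with $M\ge2$. Suppose that for every $\ell$ and $\theta$ there is a $Q$, not depending on $\theta_\ell$, such that $\chi^2(P_\theta\|Q)\le\log M/(4n)$. Then every estimator based on $n$ observations satisfies $\max_\theta\Ex_\theta\#\{\ell:\hat\theta_\ell\ne\theta_\ell\}\ge d/10$.
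\end{lemma}

\begin{proof}
Fix $\ell$ and the other coordinates, and draw $\theta_\ell$ uniformly. Let $p$ be the probability that $\hat\theta_\ell=\theta_\ell$. With data from $Q^n$ this probability would be $1/M$. Kullback--Leibler divergence is at most $\chi^2$, so data processing gives $p\log M-\mathrm{Ent}(p)\le\frac14\log M$, where $\mathrm{Ent}$ is the binary entropy. If $p\ge0.9$, then $\mathrm{Ent}(p)\le0.33\le\frac12\log M$, a contradiction. Average over the other coordinates and sum over $\ell$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition \ref{prop:nuis}]
Take $\xi_l=0$ and drop $l$. Constants may depend on $\kappa$.

(i) We have
\[
R^{ab}_{ij}=(\hat\varphi^{ab}_{ij}-\varphi^{ab}_{ij})(1-\hat w_i^a\hat w_j^b)+(\hat w_i^a\hat w_j^b-w_i^aw_j^b)(g-\varphi^{ab}_{ij}).
\]
The first term is $O(r_\varphi)$ in $L_2$. The second tends to zero in $L_2$ by dominated convergence. Given the covariates and the training data, the second term has mean zero and the first has mean
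\[
(\hat\varphi^{ab}_{ij}-\varphi^{ab}_{ij})\Bigl(1-\frac{e_a(X_i)e_b(X_j)}{\hat e_a(X_i)\hat e_b(X_j)}\Bigr).
\]
Rules depend only on covariates, so Cauchy--Schwarz gives $b_n=O(r_er_\varphi)$.

(ii) Dropping the indices of $\delta$,
\[
2R_{ij}^{ab}=(1-\hat\delta)(\hat\psi_i^a-\psi_i^a)+(1+\hat\delta)(\hat\psi_j^b-\psi_j^b)+(\hat\delta-\delta)(\psi_j^b-\psi_i^a).
\]
As in (i), $\hat\psi^a-\psi^a$ tends to zero in $L_2$ and has conditional mean $(\hat\gamma_a-\gamma_a)(1-e_a/\hat e_a)$. The first two terms thus contribute $o(1)$ to $\rho_n$ and $O(r_er_\gamma)$ to $b_n$.

Let $T=|\gamma_a(X_i)-\gamma_b(X_j)|$, $t_i=2|\hat\gamma_a-\gamma_a|(X_i)$ and $t_j=2|\hat\gamma_b-\gamma_b|(X_j)$. If $\hat\delta\ne\delta$, then $T\le t_i$ or $T\le t_j$. Condition on $X_i$ for the first event and on $X_j$ for the second. This gives
\[
\mathbb P(\hat\delta\ne\delta)\le2C_0(2r_\gamma)^\alpha,\qquad \Ex[T\ind(\hat\delta\ne\delta)]\le2C_0(2r_\gamma)^{1+\alpha}.
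\]
By the first bound and dominated convergence, the third term vanishes in $L_2$. The second bound controls its contribution to $b_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Define $T:\mathbb H\to L_2(Q)$ by $T\beta=\langle K(\cdot),\beta\rangle$. It has finite rank. Its singular values $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros, satisfy $\sum_j\lambda_j^2=Q\|K\|^2=:s_Q$. Write $T=T_1+T_2$, where $T_1$ keeps the first $d$ singular values.

We have $\|T_2\|^2=\lambda_{d+1}^2\le s_Q/d$ and $\|\iota_\pi-\iota_{\pi'}\|^2=2P(\pi\ne\pi')$. By (F3), the set $\{T_2\iota_\pi\}$ has an $\epsilon$-cover of log size at most $Cd\log(2+2s_Q/(d\epsilon^2))$.

The set $\{T_1\iota_\pi\}$ embeds isometrically in the ellipsoid of $\mathbb R^d$ with semi-axes $\lambda_1,\dots,\lambda_d$. Comparing support functions, the $\epsilon/2$-neighborhood of this ellipsoid lies in the ellipsoid with semi-axes $(2\lambda_j^2+\epsilon^2/2)^{1/2}$. Compare volumes and use the arithmetic--geometric mean inequality. An $\epsilon$-separated subset then has size at most
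\[
\prod_{j\le d}\Bigl(2+\frac{8\lambda_j^2}{\epsilon^2}\Bigr)^{1/2}\le\Bigl(2+\frac{8s_Q}{d\epsilon^2}\Bigr)^{d/2}.
\]
Sums of centers from the two covers form a $2\epsilon$-cover of $\{u_\pi\}$. Moving the centers into the class doubles the radius. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
(i) Let $\mathcal F=\{\pi'\bar u_\pi\}$ and $\mathcal R=\Ex\sup_{\mathcal F}|P_N\sigma f|$. Let
\[
w=v+\sup_\pi P_N\bar u_\pi^2,\qquad \hat s=P_N\|K\|^2 .
\]
Clipping is $1$-Lipschitz, so Lemma \ref{lem:entropy} also bounds the covering numbers of $\{\bar u_\pi\}$ in $L_2(P_N)$. For each center $\bar u$ that is not zero on the sample,
\[
P_N\bigl[(\pi'-\pi'')^2\bar u^2\bigr]\le w\,\nu(\pi'\ne\pi''),
\]
where $\nu$ is the probability proportional to $\bar u^2P_N$. Applying (F3) once for each center gives
\[
\log2\mathcal N(\epsilon,\mathcal F,L_2(P_N))\le Cd\log\Bigl(2+\frac{w+\hat s/d}{\epsilon^2}\Bigr).
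\]
By (F4) and the substitution $\epsilon=\sqrt w\,t$,
\[
\Ex_\sigma\sup_{\mathcal F}|P_N\sigma f|\le C\sqrt{\frac dn\,w\log\Bigl(2+\frac{\hat s}{dw}\Bigr)}.
\]
The map $(w,\hat s)\mapsto w\log(2+\hat s/(dw))$ is the perspective of a concave function and so is concave. Also $\Ex\hat s\le8s$ and $v\le\Ex w\le v+\tau^2$. Jensen's inequality therefore yields
\[
\mathcal R\le C\sqrt{d\Lambda\,\Ex w/n}=C\sqrt{v\,\Ex w}\,/\tau .
\]
The square is $2\tau$-Lipschitz on $[-\tau,\tau]$, and $\bar u_\pi\in\mathcal F$. By (F1) and (F2),
\[
\Ex w\le2v+8\tau\mathcal R\le2v+C\sqrt{v\,\Ex w}.
\]
Hence $\Ex w\le Cv$ and $\mathcal R\le Cv/\tau$. Part (i) follows from (F1) and $P|u_\pi-\bar u_\pi|\le Pu_\pi^2/\tau\le v/\tau$.

(ii) We have $|u_\pi-\bar u_\pi|=(|u_\pi|-\tau)_+\le(H-\tau)_+$, which gives the first bound. The map $t\mapsto(|t|-\tau)_+$ is $1$-Lipschitz and vanishes at zero. By (F1), (F2) and $\|\iota_\pi\|=1$,
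\[
\Ex\sup_\pi P_N(|u_\pi|-\tau)_+\le\frac v\tau+4\Ex\sup_\pi|\langle P_N\sigma K,\iota_\pi\rangle|
\le\frac v\tau+4\sqrt{\frac{P\|K\|^2}{N}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
\emph{Reduction to two samples.} For a set $A$ of indices, let $P_A$ be its empirical measure. If the block involves two folds $A$ and $B$, then $U_l\Gamma_\pi=(P_A\otimes P_B)\Gamma_\pi$. If it involves one fold, $U_l\Gamma_\pi$ is the average of $(P_A\otimes P_B)\Gamma_\pi$ over all splits of that fold into nearly equal halves. By Jensen's inequality, it is enough to treat disjoint sets $A,B$ of sizes at least $n/(6J)$. By symmetry,
\begin{equation}\label{eq:hoeffding}
(P_A\otimes P_B-P^2)\Gamma_\pi=\frac12\sum_{Q\in\{P_A,P_B\}}(Q-P)(h_\pi^0+\pi\Delta_\pi)+\mathcal D_\pi,
\end{equation}
where $\mathcal D_\pi=((P_A-P)\otimes(P_B-P))\Gamma_\pi$.

\emph{The linear terms.} Applying Lemma \ref{lem:linear} to both families gives the second expression in $B_n$. For the first expression we may assume $S_1>0$, since otherwise these terms vanish. Apply Lemma \ref{lem:linear} to $\Delta_\pi$ alone, with $v=V+S_1/d$ and $s=S_1$. Then $\Lambda\le\log3$, and so
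\[
\Ex\sup_\pi|(Q-P)(\pi\Delta_\pi)|\le C\sqrt{(Vd+S_1)/n}.
\]
In addition, $\Ex\sup_\pi|(Q-P)h_\pi^0|\le\Ex\|(Q-P)K^0\|\le C\sqrt{S_1/n}$.

\emph{The degenerate term.} Apply (F1) to one sample given the other, and then to the second sample. This gives
\[
\Ex\sup_\pi|\mathcal D_\pi|\le\frac4{|A||B|}\sum_{a,b}\Ex\sup_\pi\Bigl|\sum_{i\in A,\,j\in B}\sigma_i\sigma_j\,c^{ab}_{ij}(\pi)\Bigr|,
\]
where $c_{ij}^{ab}(\pi)=\Gamma_{ij}^{ab}\ind(\pi(X_i)=a,\pi(X_j)=b)$. Fix $a,b$ and the data, and let $\Phi^2=\sum_{i,j}(\Gamma_{ij}^{ab})^2$, which we may assume positive. In Frobenius norm,
\[
\|c(\pi)-c(\pi')\|_F^2\le2\Phi^2\,\nu(\pi\ne\pi'),
\]
where, for each pair, $\nu$ puts mass $(\Gamma_{ij}^{ab})^2/(2\Phi^2)$ on each of $X_i$ and $X_j$. Khintchine's inequality, used twice with Minkowski's inequality in between, gives $\|\sum\sigma_i\sigma_jc_{ij}\|_p\le p\|c\|_F$ for every matrix $c$ and $p\ge2$. By (F3) and (F4), the conditional expected supremum is at most
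\[
\Phi+C\int_0^{2\Phi}d\log(2+2\Phi^2/\epsilon^2)\,d\epsilon\le Cd\,\Phi .
\]
Since $\Ex\Phi\le\sqrt{|A||B|S}$, we conclude that
\begin{equation}\label{eq:deg}
\Ex\sup_\pi|\mathcal D_\pi|\le C\sqrt S\,d/n .
\end{equation}
This step did not use the symmetry of the scores.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
The difference $\hat W_n(\pi)-\widetilde W_n(\pi)$ is a convex combination of the averages $U_l(R_{l,\pi}+\xi_{l,\pi})$. Lemma \ref{lem:block} holds for any symmetric square integrable family, and its bound is at most $C\sqrt{Sd/n}$ because $V\le 8S_1\le8S$ and $d\le n$. Apply it to $R_l$ conditionally on the training folds. Jensen's inequality then gives
\[
\Ex\sup_\pi|(U_l-P^2)R_{l,\pi}|\le C\rho_n\sqrt{d/n}.
\]
What remains is at most $\sup_\pi|P^2R_{l,\pi}|+\sum_{a,b}U_l|\xi_l^{ab}|$, whose mean is at most $b_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
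$\widetilde W_n(\pi)$ is a convex combination of the $U_l\Gamma_\pi$. Insert Lemmas \ref{lem:block} and \ref{lem:coupling} in \eqref{eq:basic}. The last claim holds because the map $w\mapsto-|w-t|$ does not increase uniform distances.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
A block now consists of the tuples with a given number of members in each fold. Split each fold at random into that number of nearly equal parts. The block average is then a mixture of products $P_1\otimes\dots\otimes P_m$ of empirical measures of disjoint samples, each of size at least $cn$. Telescoping twice,
\begin{align*}
\bigotimes_iP_i-P^{\otimes m}
&=\sum_iP^{\otimes(i-1)}\otimes(P_i-P)\otimes P^{\otimes(m-i)}\\
&\quad+\sum_{i<j}P^{\otimes(i-1)}\otimes(P_i-P)\otimes P^{\otimes(j-i-1)}\otimes(P_j-P)\otimes\bigotimes_{k>j}P_k .
\end{align*}
In each term of the second sum, take the integral over the other $m-2$ arguments outside the supremum and sum over their $2^{m-2}$ possible treatments. Then \eqref{eq:deg} and Jensen's inequality bound the term by $C\sqrt S\,d/n$.

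The first sum, applied to $\Gamma_\pi$, equals $m^{-1}\sum_i(P_i-P)(h_\pi^0+\pi\Delta_\pi)$. Representation \eqref{eq:rep} holds with the unit vectors $\iota_\pi^{\otimes(m-1)}$ and $P\|K\|^2\le2m^2S_1$. Their squared distances are at most $2(m-1)P(\pi\ne\pi')$. These are the only properties used for the linear terms, so Lemmas \ref{lem:entropy}--\ref{lem:coupling} hold with constants that also depend on $m$.
\end{proof}

\subsection{Proofs of the minimax results}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bound.} Split the sample into nearly equal halves $A$ and $B$. For $i\in A$, let
\[
\hat h_\pi^a(Z_i)=\frac2{|B|}\sum_{j\in B}\Gamma^{a\,\pi(X_j)}(Z_i,Z_j),
\]
and exchange the halves for $i\in B$. Put $\hat\Delta_\pi=\hat h_\pi^1-\hat h_\pi^0$. With $\tau$ from \eqref{eq:tau}, let $\ex(t)=t-\bar t$. The rule maximizes
\begin{equation}\label{eq:clipped}
\check W(\pi)=(P_A\otimes P_B)\Gamma_\pi-\tfrac12(P_A+P_B)\bigl[\ex(\hat h_\pi^0)+\pi\ex(\hat\Delta_\pi)\bigr].
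\end{equation}
By \eqref{eq:hoeffding}, $\check W(\pi)-W(\pi)$ equals $\mathcal D_\pi$ plus the average over $Q\in\{P_A,P_B\}$ of
\begin{align*}
&\bigl\{Q(\bar h_\pi^0+\pi\bar\Delta_\pi)-P(h_\pi^0+\pi\Delta_\pi)\bigr\}\\
&\qquad+Q\bigl[\ex(h_\pi^0)-\ex(\hat h_\pi^0)\bigr]+Q\bigl[\pi\{\ex(\Delta_\pi)-\ex(\hat\Delta_\pi)\}\bigr].
\end{align*}
The first line has expected supremum at most $Cv/\tau$ in absolute value, by Lemma \ref{lem:linear}(i). So does $\mathcal D_\pi$, by \eqref{eq:deg} and $sd/n\le v$.

For the second line, all real $u,\hat u$ satisfy
\[
|\ex(\hat u)-\ex(u)|\le|\hat u-u|\,\ind(\max(|u|,|\hat u|)>\tau)\le|\hat u-u|\,\frac{|\bar u|+|\hat u-u|}{\tau}.
\]
For either family, let $\mathcal E_i=\sup_\pi|\hat u_\pi(Z_i)-u_\pi(Z_i)|$. Applying (F5) given $Z_i$ yields $\Ex\mathcal E_i^2\le Csd/n\le Cv$. Cauchy--Schwarz and the bound $\Ex\sup_\pi Q\bar u_\pi^2\le Cv$ now give
\[
\Ex\sup_\pi Q|\ex(\hat u_\pi)-\ex(u_\pi)|\le Cv/\tau .
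\]
The expected regret is thus at most $2\Ex\sup_\pi|\check W(\pi)-W(\pi)|\le C\sqrt{vd\Lambda/n}$.

\medskip\emph{Lower bound: the experiment.} Let $\varrho=s/(dv)$. Take $M=\lfloor\varrho^{1/3}\rfloor$ if $\varrho\ge8$, and $M=2$ otherwise. In both cases $\log M\ge c\Lambda$. Let $\eta^2=d\log M/(4n)$. If $\varrho\ge8$, then $n\ge d^2\varrho$ gives $M^2\eta^2\le M^3/\varrho\le1$. Otherwise $n\ge d$ gives $\eta\le1$.

Let $X=(\ell,k,\omega)$ be uniform on $[d]\times[M]\times\{-1,1\}^M$, and set $\omega_0=0$. The class consists of the rules
\[
\pi_t(X)=\ind(k\le t_\ell),\qquad t\in[M]^d .
\]
The treated sets are nested within each group $\ell$, so the VC dimension is at most $d$. For $\theta\in[M]^d$, let $\zeta\in\{-1,1\}$ satisfy $\Ex_\theta[\zeta\mid X]=\eta\,\omega_{\theta_\ell}$. Let $Y(a)=2+4a+\zeta$, and let $D$ be an independent fair coin. The outcome determines both $a$ and $\zeta$, so we can define
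\[
q(y,x,y',x')=\begin{cases}dM\,a\,\ind(\ell=\ell')\,(\omega'_k-\omega'_{k-1})\,\zeta'&\text{if }\varrho\ge8,\\[2pt]
2a\,(\omega_k-\omega_{k-1})\,\zeta&\text{if }\varrho<8.\end{cases}
\]
With $c_0=\sqrt v/30$, the kernel is
\[
g(y,x,y',x')=\tfrac12c_0\{q(y,x,y',x')+q(y',x',y,x)\}.
\]

\emph{The variance constraints.} Let $\varrho\ge8$. Integrating the first individual out of $q$ under $\pi_t$ gives a telescoping sum, equal to $\omega'_{t_{\ell'}}\zeta'$. Integrating out the second gives
\[
aM\eta\,\{\ind(k=\theta_\ell)-\ind(k-1=\theta_\ell)\}.
\]
Both are at most one in absolute value, so $|g_\pi|\le2c_0$. If $\varrho<8$, then $|q|\le4$ and the mean of $q$ under $\pi_t$ is again $\Ex_\theta[\omega_{t_\ell}\zeta]$, so $|g_\pi|\le5c_0$. In both cases \eqref{eq:aipw} gives $|h_\pi^a|\le15c_0$ and $H\le30c_0=\sqrt v$, for the orthogonal and for the IPW scores.

By \eqref{eq:G}, $S\le4G^2\le16c_0^2\max_a\Ex q^2$. If $\varrho\ge8$, then $\Ex q^2\le4dM^2$ and $S\le vdM^2\le s$. Otherwise $S\le256c_0^2\le v\le s$. With IPW scores, this is therefore a $(d,v,s)$-problem.

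\emph{The regret.} The coordinates of $\omega$ are orthonormal, so
\[
W(\pi_t)=c_0\,\Ex_\theta[\omega_{t_\ell}\zeta]=\frac{c_0\eta}{d}\,\#\{\ell:t_\ell=\theta_\ell\}.
\]
Obtain $Q$ from $P_\theta$ by making $\zeta$ a fair sign in group $\ell$. Then $\chi^2(P_\theta\|Q)=\eta^2/d=\log M/(4n)$. By Lemma \ref{lem:fano}, every estimator has expected regret at least $c_0\eta/10\ge c\sqrt{vd\Lambda/n}$ for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Let $W_0=\iint g\,dF\,dF$ and
\[
f(y)=v_g^{-1/2}\Bigl(\int g(y,y')\,dF(y')-W_0\Bigr),\qquad \eta^2=\frac{d\log2}{4\kappa n}.
\]
The condition on $n$ gives $2g_0\eta\le\sqrt{v_g\log2}$, and hence $|\eta f|\le\sqrt{\log 2}<1$. Let $X$ be uniform on shattered points $x_1,\dots,x_d$. For $\theta\in\{-1,1\}^d$ and given $X=x_\ell$, let $Y(0)\sim F$ and let $Y(1)$ have density $1+\theta_\ell\eta f$ with respect to $F$. Assign treatment independently with probability $\kappa$.

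Put $\beta=d^{-1}\sum_\ell\theta_\ell\pi(x_\ell)\in[-1,1]$. Then $Y^\pi$ has density $1+\beta\eta f$, so
\[
W(\pi)=W_0+2\sqrt{v_g}\,\eta\beta+c_2\eta^2\beta^2,\qquad c_2=\iint g(y,y')f(y)f(y')\,dF\,dF .
\]
Since $|c_2|\le g_0$, the derivative in $\beta$ is at least $\eta\sqrt{v_g}$. The regret of $\pi$ is therefore at least $\eta\sqrt{v_g}\,d^{-1}\#\{\ell:2\pi(x_\ell)-1\ne\theta_\ell\}$. Setting $\theta_\ell=0$ gives a $Q$ with $\chi^2(P_\theta\|Q)=\kappa\eta^2/d=\log2/(4n)$. Lemma \ref{lem:fano} with $M=2$ gives the lower bound $\eta\sqrt{v_g}/10$, which exceeds the stated one.

It remains to bound the variances. We have $|g_\pi-2W_0-2\sqrt{v_g}f|\le2g_0\eta\le\sqrt{v_g}$. Given $X$, the second moment of $g_\pi-2W_0$ is thus at most $9v_g$ without treatment and $18v_g$ with treatment. By \eqref{eq:aipw},
\[
P\Delta_\pi^2\le54v_g+\frac{18v_g}\kappa+\frac{9v_g}{1-\kappa}\le\frac{54v_g}\kappa .
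\]
Finally, the densities are at least $1-\sqrt{\log2}$ and $\operatorname{Var}_{F\otimes F}(g)\ge v_g$. Hence
\[
S\ge\kappa^{-2}\,\Ex\operatorname{Var}\bigl(g(Y_i(1),Y_j(1))\mid X_i,X_j\bigr)\ge cv_g/\kappa^2 .\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ai, C., Z. Wu and Z. Zhang (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.
\item Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.
\item Chen, X. and K. Kato (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. \emph{Probability Theory and Related Fields} 176, 1097--1163.
\item Cl\'emen\c con, S., G. Lugosi and N. Vayatis (2008). Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics} 36, 844--874.
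\item Escanciano, J. C. and J. Terschuur (2023). Machine learning inference on inequality of opportunity. arXiv:2206.05235.
\item Fan, Y., Y. Qi and G. Xu (2025). Policy learning with $\alpha$-expected welfare. arXiv:2505.00256.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69, 217--232.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Kitagawa, T. and A. Tetenov (2021). Equality-minded treatment choice. \emph{Journal of Business \& Economic Statistics} 39, 561--574.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.
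\item Mendelson, S. (2002). Geometric parameters of kernel machines. \emph{Proceedings of COLT}, 29--43.
\item Nolan, D. and D. Pollard (1987). U-processes: rates of convergence. \emph{Annals of Statistics} 15, 780--799.
\item Terschuur, J. (2025). Locally robust policy learning: inequality, inequality of opportunity and intergenerational mobility. arXiv:2502.13868.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item van der Vaart, A. W. and J. A. Wellner (2011). A local maximal inequality under uniform entropy. \emph{Electronic Journal of Statistics} 5, 192--203.
\item Wan, Y., Y. Li and X. Wu (2026). Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620.
\end{list}

\end{document}
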